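# Stopped Riemannian Random Walks: Near-Optimal Convergence from Ricci and Volume Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Brownian motion on a curved domain is usually simulated by short, approximately geodesic steps that stop at the boundary. For one such scheme, SORBES, the theorem of Możejko et al. (2025) gives convergence for short horizons, outside an exceptional event, and without a rate. We prove an **unconditional convergence theorem for every horizon**. If the time step is $\epsilon^2$ and each geodesic step is computed with error at most $\eta\epsilon^2$, then the stopped path and its exit time have error $O((\epsilon+\eta)^{1-\beta})$ for every $\beta>0$. The constant depends on the geometry only through the dimension, **local lower bounds on Ricci curvature and volume**, and an exterior ball radius. No exponent above one is possible, and the volume bound cannot be removed.

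## 1 Introduction

The accuracy of a random walk on a manifold is hard to certify. The usual analysis expands each step in a Taylor series, which is informative only when the step is shorter than every feature of the geometry. A metric produced by a neural decoder may have very sharp features.

Możejko et al. (2025) use such a walk, SORBES, to explore latent spaces of peptides. Their Theorem 2.1 concerns a $k$-dimensional chart with Ricci lower bound $-L^2$ and a starting point at distance $R$ from the boundary. For $T<R^2/(4kL)$, it asserts convergence to stopped Brownian motion in the Skorokhod topology, on an event of probability at least $1-\exp(-R^2/(32T))$. The Ricci bound is used there to make reaching the boundary unlikely.

We show that a Ricci bound, together with a volume bound, controls the **speed of convergence** itself. Our estimate holds from every starting point and for every horizon, and it includes the paths that reach the boundary. It requires no upper curvature bound and no injectivity radius, so a single step may pass cut points and conjugate points. It also tolerates **arbitrary small errors in each step**. The quantitative results known to us need bounds on the full curvature tensor, an embedding, or coefficients in coordinates (see Appendix A for related work).

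## 2 Methods

### 2.1 Background

Let $(M,g)$ be a smooth, complete, connected manifold of dimension $k$, with distance $d$ and balls $B_s(x)$. We assume that its Ricci curvature is bounded below by some constant, which enters none of our estimates. Brownian motion $X$ has generator $\frac12\Delta$. For an open set $\Omega$, let $\tau_\Omega$ be the exit time of $X$, and put $X^\Omega(t)=X(t\wedge\tau_\Omega)$.

**Skorokhod error.** For two paths on $[0,\infty)$, define
$$\varrho_T(x,y)=\inf_\lambda\,\sup_{t\le T}\big\{|\lambda(t)-t|+d\big(x(t),y(\lambda(t))\big)\big\},$$
where $\lambda$ ranges over increasing homeomorphisms of $[0,\infty)$. Paths $x_n$ converge to a continuous path $y$ in the Skorokhod topology exactly when $\varrho_T(x_n,y)\to0$ for all $T$.

### 2.2 Admissible domains

Write $\Omega_a=\{x:d(x,\Omega)<a\}$. We call $\Omega$ *$(L,v)$-admissible* if:

- **(H1)** $\operatorname{Ric}\ge-L^2$ on $\Omega_{20}$;
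- **(H2)** $\operatorname{vol}B_1(x)\ge v>0$ for all $x\in\Omega$;
- **(H3)** for each $y\in\partial\Omega$ there is a point $p$ with $d(p,y)=1$ and $B_1(p)\cap\Omega=\emptyset$.

The unit of length can be changed by rescaling. The case $\Omega=M$ is allowed, and then nothing is stopped.

### 2.3 Inexact geodesic walks

> **Algorithm 1** (inexact geodesic walk)
>
> **Require:** $Z_0=z\in\Omega$, step size $\epsilon$, tolerance $\eta\ge0$. Put $r=\sqrt k\,\epsilon$.
>
> While $Z_n\in\Omega$:
> 1. Given the past, sample $\xi_{n+1}$ uniformly from the unit sphere of $T_{Z_n}M$.
> 2. Choose any $Z_{n+1}$ with $d\big(Z_{n+1},\exp_{Z_n}(r\xi_{n+1})\big)\le\eta\epsilon^2$.

The choice in line 2 may depend measurably on $\xi_{n+1}$ and on the whole past. Let $t_*=\epsilon^2\inf\{n:Z_n\notin\Omega\}$ and $Z^\epsilon(t)=Z_{\lfloor (t\wedge t_*)/\epsilon^2\rfloor}$.

**Theorem 2.1.** *Let $\Omega$ be $(L,v)$-admissible, $T>0$ and $\beta\in(0,1)$. For all $z\in\Omega$, $\epsilon\in(0,1]$ and $\eta\ge0$, every walk produced by Algorithm 1 can be coupled with a Brownian motion $X$ from $z$ so that*
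$$\mathbb E\Big[1\wedge\Big(\varrho_T(Z^\epsilon,X^\Omega)+|T\wedge t_*-T\wedge\tau_\Omega|\Big)\Big]\le C(\epsilon+\eta)^{1-\beta},\tag{1}$$
*where $C$ depends only on $k,L,v,T,\beta$.*

The proof is in Appendices B–F. A geodesic step can be made equal to the exit point of Brownian motion from $B_r(x)$, except with probability at most the relative area deficit of the sphere $\partial B_r(x)$. The walk thus becomes a Brownian path with small jumps. We show that the deficit has average $O(r^{2-\beta})$, and that the walk cannot linger where it is large. A parallel coupling then removes the jumps.

## 3 Results

### 3.1 Convergence of SORBES

In Możejko et al. (2025), $W_z^\kappa$ is constructed as a Euclidean ball in an affine space and carries a smooth pullback metric. The walk is stopped on leaving the concentric ball $\Omega=W_z^\kappa(\alpha)$, where $\alpha<1$. We read the update as the second-order retraction of Schwarz et al. (2022), on which it is based:
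$$Z_{n+1}=Z_n+r\xi_{n+1}-\tfrac12r^2\,\Gamma(Z_n)[\xi_{n+1},\xi_{n+1}].\tag{2}$$
Here $\Gamma$ denotes the Christoffel symbols, and $\xi_{n+1}$ is sampled at the current point. The printed algorithm omits the factor $\frac12$. Without it the limit has the extra drift $-\frac12g^{ij}\Gamma_{ij}$, by Theorem 2.2 of Schwarz et al.

**Corollary 3.1.** *For the scheme (2), the left side of (1) is $O(\epsilon^{1-\beta})$ for all $T>0$ and $\beta\in(0,1)$. In particular, $Z^\epsilon$ converges in distribution to $X^\Omega$ in the Skorokhod topology on $[0,\infty)$, with no exceptional event.*

*Proof.* Keep the metric near $\overline\Omega$, and extend it to $\mathbb R^k$ so that it is Euclidean outside a compact set. The boundary of $\Omega$ is smooth and compact, so (H3) holds after rescaling. Compactness gives (H1) and (H2). By the geodesic equation and Taylor's formula, (2) is within $O(\epsilon^3)$ of the geodesic step. Apply Theorem 2.1 with $\eta=O(\epsilon)$. ∎

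### 3.2 Uniformity and sharpness

One constant in (1) serves families with unbounded curvature. For example, the graph of any smooth convex 1-Lipschitz function on $\mathbb R^k$ is admissible with $\Omega=M$, $L=0$ and $v=v(k)$. This includes arbitrarily sharp smoothings of piecewise linear convex functions.

**Proposition 3.2.** *(i) For exact steps in $\mathbb R^k$ and $T\ge\epsilon^2$, every coupling has $\varrho_T(Z^\epsilon,X)\ge\sqrt k\,\epsilon/2$.*

*(ii) Hypothesis (H2) cannot be omitted. There are complete 3-manifolds $M_\epsilon$ with a common Ricci lower bound, and walks on $\Omega=M_\epsilon$ with $\eta=\pi\epsilon$, for which no couplings make $\varrho_1(Z^\epsilon,X)$ tend to zero in probability.*

The proof is in Appendix G.

## Conclusions

Lower bounds on Ricci curvature and volume suffice for a stopped, inexact geodesic walk to follow Brownian motion at almost the best possible rate. We do not know whether the loss $\beta$ is necessary. Our constant is not explicit, because the geometric estimates use compactness. Proposition 3.2(ii) uses inexact steps and says nothing about exact steps under collapse.

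## Impact Statement

This work is theoretical and uses no data. It concerns the accuracy of a sampler and makes no claim about the activity of sampled peptides.

## A Related work

**Random walks.** Jørgensen (1975) proved the invariance principle for geodesic walks. Schwarz et al. (2022) extended it to retractions on compact manifolds. Rates are available under bounds on the curvature tensor (Cheng et al., 2022), for Gaussian steps on embedded manifolds (Zhan and Sugiyama, 2026), and for uniformly elliptic chains with smooth step densities (Konakov et al., 2026). Our hypotheses do not control the constants in these results.

**Embeddings and couplings.** Reading a walk off Brownian exit points is the idea behind Skorokhod embedding and the walk on spheres. Pinsky (1985) studied the harmonic measure of small spheres in a fixed manifold. Lemma D.1 is a comparison argument in the style of Cheeger and Yau (1981). The coupling in Lemma D.2 goes back to the method of Kendall and Cranston.

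**Volume deficits.** Kapovitch et al. (2021) linked averaged deficits to the geodesic flow. Under a Ricci bound, Bruè, Mondino and Semola (2022) proved that the average is uniformly $O(r)$, and is $o(r)$ on each fixed space. We take from them, and from Cheeger and Colding, the comparison of $d^2$ with $|u|^2$ for harmonic coordinates $u$. Integral bounds for deficits also appear in arXiv:2612.20365, which we do not use. We need a bound for a local supremum of the deficit, and prove it in Appendix C.

## B Geometric preliminaries

Unless stated otherwise, $C,c>0$ depend only on $k,L,v,T,\beta$. We may assume that $\epsilon+\eta$ is smaller than any fixed such constant, since otherwise (1) is trivial. In particular, $\eta\epsilon^2\le r/4$. We take $k\ge2$. For $k=1$ the deficit defined below vanishes for small $r$, so Proposition E.1 is immediate and Appendix C is not needed.

**Standard estimates.** For centres in $\Omega_9$ and $s\le10$, Bishop–Gromov comparison gives
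$$cs^k\le\operatorname{vol}B_s(x)\le Cs^k.\tag{3}$$
In this region we use the local Poincaré inequality, the Cheng–Yau gradient estimate, and the Harnack inequalities of Li and Yau (1986). Laplacian comparison (Hsu, 2002) gives, for $s\le1$,
$$\mathbb P_x\Big(\sup_{t'\le t}d(x,X_{t'})\ge s\Big)\le Ce^{-cs^2/t}.\tag{4}$$
Let $P_t$ be the semigroup of $X$. For bounded $\varphi\ge0$ and $t\le1$, the local gradient estimate (Souplet and Zhang, 2006) gives
$$|\nabla P_t\varphi|(x)\le Ct^{-1/2}\sup\{P_{t'}\varphi(y):y\in B_{\sqrt t}(x),\ t/2\le t'\le t\}.\tag{5}$$
If $\varphi\ge0$ vanishes outside $\Omega_3$ and $s\le1$, then
$$\sup_MP_{s^2}\varphi\le Cs^{-k}\sup_{y\in\Omega_3}\int_{B_s(y)}\varphi.\tag{6}$$
To see this, cover $\Omega_3$ by balls $B_s(y_i)$ of bounded overlap. By the parabolic Harnack inequality, the heat kernel $p_{s^2}(x,\cdot)$ is at most $Cs^{-k}\int_{B_s(y_i)}p_{2s^2}(x,\cdot)$ on $B_s(y_i)$. Now sum over $i$.

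**The deficit.** Let $\Sigma(t)$ be the area of a sphere of radius $t$ in the simply connected space form with $\operatorname{Ric}=-L^2$. In polar coordinates at $x$, write the volume as $\theta(t,\xi)\Sigma(t)\,dt\,d\xi$. Here $d\xi$ is the uniform probability measure, and $\theta=0$ at and beyond the cut distance. By Bishop's theorem, $\theta$ is nonincreasing in $t$ and starts at 1. Hence
$$D(x,t)=1-\int\theta(t,\xi)\,d\xi$$
lies in $[0,1]$ and is nondecreasing in $t$. It follows that
$$R_\delta(p)=\sup\{t\le\delta:\ D(y,t)\le\delta\text{ for all }y\in B_t(p)\}$$
is 1-Lipschitz in $p$. It is positive because $M$ is smooth.

**Structure theory.** We use two known local results.

**Fact 1.** *For $\delta\in(0,1)$, $y\in\Omega_5$, $s\le2$ and $t>0$,*
$$\operatorname{vol}\big(\{R_\delta\le t\}\cap B_s(y)\big)\le C_\delta\,t^2s^{k-2}.$$

Indeed, Theorem 1.7 of Cheeger, Jiang and Naber (2021) gives this bound for the set of $x$ such that no ball $B_{t'}(x)$ with $t\le t'<s$ is Gromov–Hausdorff close to a ball about a vertex of a cone $\mathbb R^{k-1}\times C(Z)$. A ball that is close to such a cone is almost Euclidean, because noncollapsed limits have no codimension-one singularities (Cheeger and Colding, 1997). Volume convergence (Colding, 1997) then gives $R_\delta(x)\ge c_\delta t'$.

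For a map $u$ into $\mathbb R^k$, let $G_u=(\langle\nabla u^i,\nabla u^j\rangle)_{ij}$.

**Fact 2.** *For each $\delta\in(0,1)$ there is $\delta_0=\delta_0(k,L,\delta)\in(0,\delta)$ with the following property. If $p\in\Omega_5$ and $\ell\le\delta_0R_{\delta_0}(p)$, there is a harmonic map $u:B_{4\ell}(p)\to\mathbb R^k$ that is a diffeomorphism onto its image and has $|\nabla u|\le C_k$. For all $x\in B_\ell(p)$ and $s\le\ell$, there is an invertible matrix $\mathsf T$ with $|\mathsf T|\le C_k(\ell/s)^\delta$ such that $\tilde u=\mathsf Tu$ satisfies, on $B_s(x)$,*
$$|\nabla\tilde u|\le C_k,\qquad\big||\tilde u(y)-\tilde u(y')|-d(y,y')\big|\le\delta s,\qquad\int_{B_{4s/5}(x)}(G_{\tilde u}-\mathrm{Id})=0.\tag{7}$$

Balls of almost maximal volume are almost Euclidean. Fact 2 is therefore the canonical Reifenberg theorem together with the transformation theorem used to prove it (Cheeger, Jiang and Naber, 2021, Section 7 and Theorem 7.10; see also Bruè, Naber and Semola, 2022, Proposition 3.13). The last normalization in (7) costs only a matrix close to the identity.

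## C The size of the deficit

The first lemma bounds the deficit by a quantity that is quadratic in the Hessian of the coordinates.

**Lemma C.1.** *There are $\delta_1,C_1>0$, depending only on $k$, with the following property. Let $0\le K\le\delta\le\delta_1$ and $\operatorname{Ric}\ge-K$ on $B_{30}(x)$. Define $D$ with $K$ in place of $L^2$, and suppose $D(x,10)\le\delta$. Let $u$ be a harmonic diffeomorphism from a neighbourhood of $\overline{B}_{10}(x)$ onto an open subset of $\mathbb R^k$, with $u(x)=0$, satisfying (7) with $s=10$. Put*
$$m=K+\int_{B_{10}(x)}\Big(|\nabla^2u|^2+\sum_i(\operatorname{Ric}+Kg)(\nabla u^i,\nabla u^i)\Big).$$
*Then $D(x,1)\le C_1\big(m+\delta D(x,10)\big)$.*

*Proof.* Constants here depend only on $k$, and balls are centred at $x$. We may assume that $m$ is small. Put $Q=m+\delta D(x,10)$, $G=G_u$, $E=G-\mathrm{Id}$ and $f=d(x,\cdot)^2/2$. The Poincaré inequality and Bochner's formula give
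$$\int_{B_8}\big(|E|^2+|\Delta\operatorname{tr}E|\big)\le Cm.\tag{8}$$
For Lipschitz $w$ compactly supported in $B_8$, integration by parts along rays gives
$$\int\big(\langle\nabla w,\nabla f\rangle+kw\big)=\iint w\,t\Sigma(t)\,d_t(-\theta)\,d\xi+O(K\|w\|_\infty).\tag{9}$$
The absolute value of (9) is at most $C\|w\|_\infty(D(x,10)+K)$. This bound extends to bounded $w\in H_0^1(B_8)$.

*Step 1: harmonic replacement.* For $a\in\mathbb R^k$, let $e_a=f-\frac12|u-a|^2$. By (7), $|e_0|\le C\delta$. Choose $w\in H^1_0(B_8)$ so that $e_0-w$ is harmonic. The maximum principle gives $|w|\le C\delta$. Since $\Delta\frac12|u|^2=k+\operatorname{tr}E$,
$$\int|\nabla w|^2=\int\langle\nabla w,\nabla e_0\rangle\le C\delta\big(D(x,10)+K\big)+\int w\operatorname{tr}E.$$
By (8) and the Poincaré inequality, $\int|\nabla w|^2\le CQ$. Note that $e_a-w$ is harmonic for every $a$.

*Step 2: choice of centre.* Let $a$ minimize $I=\int_{B_8}|\nabla e_a|^2$. By (7), $|a|+I\le C$. We claim that $I\le CQ$.

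The harmonic function $h=e_a-w$ has energy at most $I$. Fix $\mu\in(0,1/10)$. If $\delta$ is small in terms of $\mu$, there is $b\in\mathbb R^k$ with
$$|b|\le C\sqrt I,\qquad|\nabla(h-b\cdot u)|\le C\mu\sqrt I\quad\text{on }B_{8\mu},\tag{10}$$
where $C$ is independent of $\mu$. Indeed, take a sequence of counterexamples with $\delta\to0$. The balls converge to a Euclidean ball, and $u$ subconverges to Euclidean coordinates. The functions $(h-h(x))/\sqrt I$ subconverge locally uniformly to a harmonic function with bounded energy (Cheeger and Colding, 2000). Let $b/\sqrt I$ be its gradient at the origin. Eventually $|h-h(x)-b\cdot u|\le C\mu^2\sqrt I$ on $B_{16\mu}$, and the Cheng–Yau estimate gives (10), a contradiction.

With $a'=a-b$, we have $\nabla e_{a'}=\nabla w+\nabla(h-b\cdot u)$. Therefore
$$\mu^{-k}\int_{B_{8\mu}}|\nabla e_{a'}|^2\le C\mu^2I+C_\mu Q.\tag{11}$$

We transport this estimate outward along rays. Put $U=du(\nabla f)-u+a'$. Then $du(\nabla e_{a'})=U-E(u-a')$. The squared singular values of $du$ are the eigenvalues of $G$, so
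$$\big||\nabla e_{a'}|-|U|\big|\le C|E|.$$
Along a minimizing ray, $\partial_tU=t\,\nabla^2u(\partial_t,\partial_t)$. For $\nu\le1$, Bishop's theorem shows that the contraction $(t,\xi)\mapsto(\nu t,\xi)$ sends volume on $B_8$ to at most $C\nu^{-k}$ times volume on $B_{8\nu}$. Integrating $\partial_tU$ from $\mu t$ to $t$, we obtain
$$\int_{B_8}|U|^2\le C\mu^{-k}\int_{B_{8\mu}}|U|^2+C_\mu m.$$
By minimality of $a$, (8) and (11), it follows that $I\le C\mu^2I+C_\mu Q$. Fixing $\mu$ small proves the claim.

Step 1 and the Cheng–Yau estimate also give $\int_{B_4}|\nabla e_0|^2\le C(Q+\delta^2)$. Since $\nabla e_a-\nabla e_0=a\cdot\nabla u$, (8) implies $|a|^2\le C(Q+\delta^2)\le1$.

*Step 3: cancellation of the linear terms.* Replace $u$ by $u-a$, and put $F=|u|^2/2$ and $e=f-F$. Let
$$\phi(t)=(8-t)_+^3,\qquad\Phi(t)=-\tfrac14(8-t)_+^4,\qquad I_0=\int_{\mathbb R^k}\phi(|y|^2/2)\,dy.$$
The remaining integrals are over $B_8$. The function $\phi(F)$ is supported in $B_6$. Moreover $u(B_8)\supset\{|y|\le4\}$, because $u$ is open, $|u(x)|\le1$, and $|u|>4$ on $\partial B_8$. The Jacobian of $u$ is $\sqrt{\det G}=1+\frac12\operatorname{tr}E+O(|E|^2)$. A change of variables gives
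$$\int\phi(F)=I_0-\tfrac12\int\phi(F)\operatorname{tr}E+O(m).\tag{12}$$

Write $\Delta\Phi(F)=q_0+q_1$, where
$$q_0=k\phi(F)+\phi'(F)|u|^2,\qquad q_1=\phi(F)\operatorname{tr}E+\phi'(F)\,u^\top Eu.$$
The divergence theorems in $M$ and in $\mathbb R^k$ give $\int(q_0+q_1)=0$ and $\int q_0\sqrt{\det G}=0$. Since $q_1=O(|E|)$, (8) yields
$$\int q_1=\tfrac12\int q_0\operatorname{tr}E+O(m)=\tfrac12\int\Phi(F)\,\Delta\operatorname{tr}E+O(m)=O(m).\tag{13}$$

The identities $|\nabla f|^2=2f$ and $|\nabla F|^2=2F+u^\top Eu$ imply
$$e=\tfrac12u^\top Eu+\langle\nabla F,\nabla e\rangle+\tfrac12|\nabla e|^2.$$
Applying (9) to $\phi(F)\ge0$ gives $\int\langle\nabla\phi(F),\nabla e\rangle\ge\int\phi(F)\operatorname{tr}E-CK$. By convexity of $\phi$, Step 2, (12) and (13),
$$\int\phi(f)\ge\int\phi(F)+\int\phi'(F)\,e\ge I_0+\tfrac12\int q_1-CQ\ge I_0-CQ.$$
On the other hand,
$$\int\phi(f)=\int_0^4\phi(t^2/2)\big(1-D(x,t)\big)\Sigma(t)\,dt\le I_0+CK-cD(x,1).$$
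Comparing the two bounds proves the lemma. ∎

Define $\psi(y)=\sup_{x\in B_r(y)}D(x,r)$ on $\Omega_3$, and $\psi=0$ elsewhere.

**Proposition C.2.** *For $y\in\Omega_3$ and $s\le1$, we have $\int_{B_s(y)}\psi\le Cs^k(r/s)^{2-\beta}$.*

*Proof.* Fix $\delta\le\min\{\delta_1,\beta/2,1/(200C_1)\}$. Take $\delta_0$ from Fact 2, small enough that $L^2\delta_0^2\le\delta$, and put $R=R_{\delta_0}$. Let $\ell\le\delta_0R(p)$, and let $u$ be the chart of Fact 2. Set
$$\mathcal M=|\nabla^2u|^2+\sum_i(\operatorname{Ric}+L^2g)(\nabla u^i,\nabla u^i).$$
Bochner's formula, integrated against a cutoff, gives $\int_{B_{2\ell}(p)}\mathcal M\le C\ell^{k-2}$. For $x\in B_\ell(p)$ and $s\le\ell$, the rescaled Lemma C.1 gives
$$D(x,s/10)\le C(\ell/s)^\beta s^{2-k}\int_{B_s(x)}\mathcal M+Cs^2+\tfrac1{200}D(x,s).$$

Suppose $r\le\ell/40$. Iterate this inequality over $s_j=10^jr$ for $1\le j\le j_*$, where $j_*$ is the last index with $s_j\le\ell/4$. For $y'\in B_{\ell/2}(p)$ we get
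$$\psi(y')\le C\sum_{j=1}^{j_*}200^{-j}\Big((\ell/r)^\beta s_j^{2-k}\int_{B_{2s_j}(y')}\mathcal M+s_j^2\Big)+200^{-j_*}.$$
Now $\sum_j200^{-j}s_j^2\le r^2$ and $200^{-j_*}\le C(r/\ell)^2$. Fubini's theorem gives
$$\int_{B_{\ell/2}(p)}\psi\le C\ell^k(r/\ell)^{2-\beta}.\tag{14}$$
For $r>\ell/40$, the same bound follows from $\psi\le1$.

For $t=s,s/2,s/4,\dots$, consider the points $p\in B_s(y)$ with $t/2<R(p)\wedge s\le t$. Put $\ell=\delta_0t/2$, and take a maximal $\ell/2$-separated subset of these points. By (3), Fact 1 and the Lipschitz property of $R$, it has at most $C(s/t)^{k-2}$ elements. Summing (14) gives
$$\int_{B_s(y)}\psi\le Cs^{k-2}r^{2-\beta}\sum_tt^\beta\le Cs^k(r/s)^{2-\beta}.\qquad∎$$

## D Embedding the walk in Brownian motion

**Lemma D.1.** *Let $X$ start at $x\in\Omega_1$, and let $\tau$ be its exit time from $B_r(x)$. For uniform $\xi$, the points $X_\tau$ and $\exp_x(r\xi)$ can be coupled to agree with probability at least $1-D(x,r)$. Moreover,*
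$$\mathbb E\tau\ge c\epsilon^2,\qquad\mathbb E\tau^2\le C\epsilon^4,\qquad|\mathbb E\tau-\epsilon^2|\le C\epsilon^2\big(D(x,r)+r^2\big).\tag{15}$$

*Proof.* By (6), from any starting point, $X$ lies in $B_r(x)$ at time $Cr^2$ with probability at most $\frac12$. The Markov property gives $\sup_y\mathbb E_y\tau^2\le Cr^4$.

Let $w$ be bounded on $B_r(x)$, with $\Delta w=-2b$ constant. For almost every $t<r$, the divergence theorem gives
$$\Sigma(t)\int\partial_tw\,\theta\,d\xi=-2b\operatorname{vol}B_t(x).$$
Divide by $\Sigma(t)$ and integrate by parts along rays. For $s<r$, this yields
$$w(x)=\int w(\exp_xs\xi)\,\theta(s,\xi)\,d\xi+\iint_{(0,s]}w\,d_t(-\theta)\,d\xi+2b\int_0^s\frac{\operatorname{vol}B_t(x)}{\Sigma(t)}\,dt.\tag{16}$$
If $\theta(r,\xi)>0$, the sphere $\partial B_r(x)$ is smooth near $\exp_x(r\xi)$. This point is then regular for the Dirichlet problem.

Take $w(y)=\mathbb E_y\varphi(X_\tau)$, with $\varphi\ge0$ continuous, so that $b=0$. Letting $s\uparrow r$ and using Fatou's lemma gives
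$$\mathbb E_x\varphi(X_\tau)\ge\int\varphi(\exp_xr\xi)\,\theta(r,\xi)\,d\xi.$$
Thus the two laws dominate a common measure of mass $1-D(x,r)$, which proves the first claim.

Now take $w(y)=\mathbb E_y\tau$, so that $b=1$ and $0\le w\le Cr^2$. As $s\uparrow r$, the first two terms of (16) contribute between $0$ and $Cr^2D(x,r)$. The last term is at least $cr^2$ by (3). It equals $\frac{r^2}k\big(1+O(D(x,r)+r^2)\big)$ by the definition of $D$. This proves (15). ∎

**The embedded path.** Continue Algorithm 1 with exact steps after it leaves $\Omega$. From now on, a *walk* is any process obeying lines 1 and 2 for all $n$, started in $\Omega_1$. Conditionally on the past at a stopping time at which it lies in $\Omega_1$, a walk is again a walk. Let $\zeta=\inf\{n:Z_n\notin\Omega_1\}$.

For $n\le\zeta$, attach to step $n$ a Brownian path from $Z_{n-1}$, run until it leaves $B_r(Z_{n-1})$. Sample it given $(Z_{n-1},\xi_n)$, using the coupling of Lemma D.1 and fresh randomness. Let $\mathcal G_n$ be generated by the first $n$ steps and pieces. Let $\tau_n$ be the total duration of these pieces, and let $J_n$ be the distance from the end of piece $n$ to $Z_n$. Then
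$$J_n\le3r,\qquad\mathbb E[J_{n+1}\mid\mathcal G_n]\le2rD(Z_n,r)+\eta\epsilon^2.\tag{17}$$
Put $S_n=J_1+\dots+J_n$. The right-continuous concatenation $Y$ of the pieces satisfies $Y_{\tau_n}=Z_n$, and $d(Y_t,Z_n)\le r$ on $[\tau_n,\tau_{n+1})$.

**Lemma D.2.** *Let $\sigma\le\zeta\wedge N$ be a stopping time, where $N$ is an integer, and let $t_0>0$. On an extension of the probability space there is a Brownian motion $X$ from $Z_0$ such that, on the event $e^{L^2t_0/2}S_\sigma\le1$,*
$$d(X_t,Y_t)\le e^{L^2t_0/2}S_\sigma\qquad\text{for all }t\le t_0\wedge\tau_\sigma.$$

*Proof.* Brownian motions from any two points $y,y'$ can be coupled so that their distance is at most $e^{L^2t/2}d(y,y')$, until the first leaves $\Omega_4$ or their distance reaches 2. This is the pathwise coupling theorem of Braun et al. (2021), applied to the variable Ricci bound that equals $-L^2$ on $\Omega_{20}$ and a smaller constant elsewhere. The requirement defines a closed set of pairs of paths, so the coupling can be selected measurably in $(y,y')$.

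We construct paths $Y^N,\dots,Y^0$. The path $Y^j$ will agree with $Y$ up to $\tau_{j\wedge\sigma}$. Given $\mathcal G_{j\wedge\sigma}$, its continuation will be a Brownian motion from $Z_{j\wedge\sigma}$. For $Y^N$, append a fresh Brownian motion at $\tau_\sigma$.

Suppose $Y^{j+1}$ is defined. On $\{\sigma\le j\}$, put $Y^j=Y^{j+1}$. On $\{\sigma>j\}$, keep the path before $\tau_{j+1}$. Replace its continuation by a Brownian motion from the end of piece $j+1$, coupled to the old continuation as above. By the strong Markov property, $Y^j$ has the required conditional law.

On the stated event, downward induction gives
$$d(Y^j_t,Y_t)\le e^{L^2t_0/2}(S_\sigma-S_{j\wedge\sigma})\qquad(t\le t_0\wedge\tau_\sigma).$$
The coupling estimate applies at every stage, because $Y_t\in\Omega_2$ and all these distances are at most 1. Take $X=Y^0$. ∎

## E The accumulated error

**Proposition E.1.** *For every walk and $\sigma=\zeta\wedge\lceil T/\epsilon^2\rceil$,*
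$$\mathbb E\Big[S_\sigma+r\sum_{n<\sigma}D(Z_n,r)\Big]\le C(r^{1-\beta}+\eta).$$

*Proof. Step 1: a Lyapunov function outside a thin set.* Let $V=\int_0^1P_t\psi\,dt$. By (6) and Proposition C.2,
$$P_t\psi\le C\min\{1,(r^2/t)^{1-\beta/2}\}\qquad(t\le1).$$
Together with (5), this gives, on $\Omega_3$ and for $d(x,y)\le1$,
$$0\le V\le Cr^{2-\beta},\qquad|\nabla V|\le Cr,\qquad|V(x)-V(y)|\le Cr^{2-\beta}d(x,y)^\beta.\tag{18}$$
For the last bound, split the time integral at $d(x,y)^2$.

For a large constant $A$, define
$$\mathcal S=\Big\{x\in\Omega_1:\sup_{B_{Ar}(x)}\psi>1/A\Big\}.$$
Let $x\in\Omega_1\setminus\mathcal S$. By (4), $P_t\psi\le C/A$ on $B_{Ar/2}(x)$ for $t\le Ar^2$. Splitting the time integral at $Ar^2$ and using (5), we get
$$|\nabla V|\le CA^{-(1-\beta)/2}\,r\quad\text{on }B_{2r}(x).\tag{19}$$

The process $V(X_t)+\int_0^t(\psi-P_1\psi)(X_{t'})\,dt'$ is a martingale, and $\psi\ge D(x,r)$ on $B_r(x)$. Hence (15) and (17) give, when $Z_n=x$ and $n<\zeta$,
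$$\mathbb E[V(Z_{n+1})\mid\mathcal G_n]-V(x)\le-c\epsilon^2D(x,r)+C\epsilon^2r^{2-\beta}+\big(2rD(x,r)+\eta\epsilon^2\big)\sup_{B_{2r}(x)}|\nabla V|.$$
Fix $A$ so large that, for $x\notin\mathcal S$, (19) makes $2r\sup|\nabla V|\le c\epsilon^2/2$. For $x\in\mathcal S$, use (18). Summing up to any stopping time $\sigma\le\zeta\wedge N$, and using (17), we obtain
$$\mathbb E\Big[S_\sigma+r\sum_{n<\sigma}D(Z_n,r)\Big]\le\frac Cr\mathbb E|V(Z_0)-V(Z_\sigma)|+CN\epsilon^2(r^{1-\beta}+\eta)+Cr\,\mathbb E\#\{n<\sigma:Z_n\in\mathcal S\}.\tag{20}$$

It remains to bound the expected number of visits to $\mathcal S$ by $Cr^{-\beta}$. Assume $\mathcal S\ne\emptyset$, and put $\rho=d(\cdot,\mathcal S)$. Every point of $\mathcal S$ is within $(A+1)r$ of a point where $R_{1/A}\le r$. So Fact 1 gives
$$\operatorname{vol}\big(\{\rho\le t\}\cap B_s(y)\big)\le Ct^2s^{k-2}\qquad(t\ge r,\ s\le1,\ y\in\Omega_3).\tag{21}$$

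*Step 2: escape across one scale.* Let $\Lambda=2^{1/\beta}$. We claim that there are constants $C_0,s_*$ with the following property. If $C_0r\le s\le s_*$ and $\rho(Z_0)\ge s$, then with probability at least $\frac12$, before visiting $\mathcal S$, the walk either leaves $\Omega_1$ or satisfies $\rho(Z_n)\ge\Lambda s$ at some step $n\ge s^2/\epsilon^2$.

We choose a large $H$, then a small $\gamma$, and finally $C_0$ and $s_*$. Put $x=Z_0$ and $t_0=H^2s^2$. For Brownian motion from $x$, let $\mathcal E$ be the event that
$$X[0,t_0]\subset B_{H^2s}(x)\cap\{\rho>\gamma s\}\quad\text{and}\quad\rho(X_{t_0})\ge2\Lambda s.$$
By (4), leaving the ball has probability at most $Ce^{-cH^2}$. By (6) and (21), the terminal condition fails with probability at most $C/H^2$.

Let $h$ be the probability of hitting $\{\rho\le\gamma s\}\cap\overline B_{H^2s}(x)$ before leaving $B_{2H^2s}(x)$, as a function of the starting point. This is the equilibrium potential. Its energy is therefore at most that of
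$$\chi\cdot\min\Big\{1,\frac{\log_+(s/\rho)}{\log(1/\gamma)}\Big\},$$
where $\chi$ is a Lipschitz cutoff between the two balls. Summing (21) over dyadic values of $\rho$ bounds this energy by $C_Hs^{k-2}/\log(1/\gamma)$, provided $\gamma s\ge r$. The Poincaré inequality and the Harnack inequality on $B_{s/2}(x)$ give $h(x)^2\le C_H/\log(1/\gamma)$. We can thus arrange $\mathbb P(\mathcal E)\ge7/8$.

Let $N=\lceil C't_0/\epsilon^2\rceil$. Let $\sigma$ be the minimum of $N$ and the first $n$ at which
$$Z_n\in\mathcal S,\quad\text{or}\quad Z_n\notin\Omega_1,\quad\text{or}\quad d(Z_n,x)\ge2H^2s,\quad\text{or}\quad\tau_n>t_0.$$
For $C'$ large, (15) and the inequalities of Chebyshev and Markov give
$$\mathbb P(\sigma=N,\ \tau_\sigma\le t_0)+\mathbb P\big(\tau_{\sigma\wedge\lceil s^2/\epsilon^2\rceil}>t_0\big)\le C/H^2\le1/8.$$
There are no visits to $\mathcal S$ before $\sigma$. Hence (18) and (20) give
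$$\mathbb ES_\sigma\le C_H\,s\big((r/s)^{1-\beta}+s\big).$$
For $C_0$ large and $s_*$ small, we then have $e^{L^2t_0/2}S_\sigma\le\gamma s/4$ with probability at least $7/8$.

Take $X$ from Lemma D.2. All the favourable events hold together with probability at least $\frac12$. On their intersection there are two cases.

- If $\tau_\sigma\le t_0$, then $\sigma<N$ and $Z_\sigma$ is within $\gamma s/4$ of $X_{\tau_\sigma}$. The only possible reason for stopping is $Z_\sigma\notin\Omega_1$.
- If $\tau_\sigma>t_0$, then $n=\sigma-1\ge s^2/\epsilon^2$ and $d(Z_n,X_{t_0})\le r+\gamma s/4$. Hence $\rho(Z_n)\ge\Lambda s$.

This proves the claim.

*Step 3: counting visits.* Start anywhere in $\Omega_1$. By (3) and (21), there is a point $y$ within distance $Cr$ such that $\rho(y)\ge(C_0+2)r$.

Suppose $2r<d(Z_n,y)\le Cr$. The directions of minimizing geodesics from $Z_n$ to $B_{r/4}(y)$ have measure at least $c$, by (3) and $\theta\le1$. A geodesic step in such a direction reduces the distance to $y$ by at least $r/2$. The inexact step reduces it by at least $r/4$. So, within a constant number $n_0$ of steps and with probability at least $c$, the walk reaches $\{\rho\ge C_0r\}$ or leaves $\Omega_1$.

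Now apply Step 2 successively at all scales $\Lambda^jC_0r\le s_*$. Since $\Lambda^\beta=2$, all stages succeed with probability at least $q=cr^\beta$. Unless the walk leaves $\Omega_1$, the last stage takes at least $c\epsilon^{-2}$ steps. Thus, with probability at least $q$, there are at most $n_0$ visits to $\mathcal S$ before step $\zeta\wedge c\epsilon^{-2}$.

Restarting at every $(n_0+1)$-th visit bounds the expected number of visits in this period by $C/q$. A bounded number of such periods covers the horizon $T$. Substituting in (20) finishes the proof. ∎

## F Proof of Theorem 2.1

We first couple the paths and then compare their exits from $\Omega$.

**Coupling the paths.** Let $\sigma=\zeta\wedge\lceil T/\epsilon^2\rceil$. Let $b=C(r^{1-\beta}+\eta)\ge3r$ be the bound in Proposition E.1. That bound also holds after any stopping time, and $J_n\le b$. Iterating Markov's inequality, as in Khasminskii's lemma, gives
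$$\mathbb P(S_\sigma>3jb)\le2^{-j}\qquad(j\ge1).$$
Put $\Theta=\max_{n\le\sigma}|\tau_n-n\epsilon^2|$. By (15), Doob's inequality and Proposition E.1,
$$\mathbb E\Theta\le C\epsilon+C\epsilon^2\,\mathbb E\sum_{n<\sigma}\big(D(Z_n,r)+r^2\big)\le Cb.$$

Define $\lambda$ by linear interpolation of $\lambda(n\epsilon^2)=\tau_n$ for $n\le\sigma$, with slope one afterwards. Then $\sup_t|\lambda(t)-t|=\Theta$. Take $X$ from Lemma D.2 with $t_0=T+2$. For $a=Cb\log(1/b)$, outside an event of probability at most $Cb$,
$$d\big(Z_{\lfloor t/\epsilon^2\rfloor},X_{\lambda(t)}\big)\le a\qquad\text{for all }t\le T\wedge t_*.\tag{22}$$
We may assume $a\le1/10$.

**Crossing the boundary layer.** Let
$$\tau^-=\inf\{t:d(X_t,\Omega^c)\le a\},\qquad\tau^+=\inf\{t:d(X_t,\Omega)\ge2a\}.$$
Then $\tau^-\le\tau_\Omega\le\tau^+$. Put $\omega=\tau^+-\tau^-+\operatorname{diam}X[\tau^-,\tau^+]$, with $\omega=0$ if $\tau^-=\infty$. This variable depends on $X$ alone, so we estimate it in the filtration of $X$.

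On $\{\tau^-<\infty\}$, (H3) gives a point $p$ with $B_1(p)\cap\Omega=\emptyset$ and $1\le d(p,X_{\tau^-})\le1+a$. While $X$ stays within $\frac14$ of $X_{\tau^-}$, the radial Itô formula and Laplacian comparison give
$$d(p,X_{\tau^-+t})\le1+a+W_t+Ct,$$
where $W$ is a real Brownian motion. The time $\tau^+$ has occurred once this distance is at most $1-2a$. For $t\le1$, the probability that $W_{t'}+Ct'>-3a$ for all $t'\le t$ is at most $Ca/\sqrt t$.

For $s\le\frac14$, choose $t=s^2/(C\log(1/a))$ and apply (4). This gives
$$\mathbb P(\omega>3s)\le C\frac as\sqrt{\log(1/a)}.$$
Integrating in $s$, we find $\mathbb E[1\wedge\omega]\le Ca\log^{3/2}(1/a)$.

**Comparing the stopped paths.** Assume (22), and let $t\le T$. The walk lies in $\Omega$ before $t_*$, so $\lambda(t\wedge t_*)\le\tau^+$. If $t_*\le t$, then also $\lambda(t_*)\ge\tau^-$. Hence the times $\lambda(t\wedge t_*)$ and $\lambda(t)\wedge\tau_\Omega$ either coincide or both lie in $[\tau^-,\tau^+]$. It follows that
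$$\varrho_T(Z^\epsilon,X^\Omega)\le\Theta+a+\omega,\qquad|T\wedge t_*-T\wedge\tau_\Omega|\le2\Theta+\omega.$$
The left side of (1) is therefore at most $Cb\log^{5/2}(1/b)$. Running the argument with $\beta/2$ in place of $\beta$ absorbs the logarithm and proves (1). ∎

## G Proof of Proposition 3.2

(i) The path $Z^\epsilon$ jumps by $r$ at time $\epsilon^2$, whereas $X\circ\lambda$ is continuous. Their uniform distance is at least $r/2$.

(ii) On $\mathbb R\times S^2$, with coordinates $(h,\vartheta,\varphi)$, take
$$g=dh^2+\delta^2(d\vartheta^2+f^2d\varphi^2),\qquad f=\sin\vartheta\;e^{a(h)\sin^2\vartheta},\qquad a(h)=a_0\tanh h.$$
Here $\delta=\epsilon^3$, and $a_0>0$ is a small fixed number. This metric is smooth and complete.

Away from the poles, $g$ is a warped product over the flat base $dh^2+\delta^2d\vartheta^2$. Its Ricci tensor is $-\nabla^2f/f$ on the base and $-\Delta f/f$ on the circle, with derivatives taken on the base. Direct computation gives $-f_{\vartheta\vartheta}/f\ge\frac12$ and $|f_{hh}/f|+|f_{h\vartheta}/f|\le C$. The mixed entry $O(\delta^{-1})$ is absorbed by the diagonal entry, which is at least $\delta^{-2}/2$. Hence $\operatorname{Ric}\ge-C$ uniformly in $\delta$.

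Start at $h=\vartheta=0$. After each geodesic step, move to the point of the axis $\{\vartheta=0\}$ with the same $h$. This costs at most $\pi\delta$, so $\eta=\pi\epsilon$ is a valid tolerance. Every geodesic from the axis lies in a meridian cylinder, which is flat and totally geodesic. Thus $h(Z_n)$ has independent symmetric increments of variance $\epsilon^2$, and $\mathbb E\,h(Z^\epsilon(1))=0$.

For Brownian motion, Itô's formula gives
$$h(X_t)=W_t+\tfrac12\int_0^ta'(h(X_s))\sin^2\vartheta(X_s)\,ds,$$
where $W$ is a real Brownian motion. Also $\Delta\sin^2\vartheta\ge\delta^{-2}(4-7\sin^2\vartheta)$. For $\delta\le\frac12$, Dynkin's formula then gives $\mathbb E\int_0^1\sin^2\vartheta(X_s)\,ds\ge\frac12$. Since $a'>0$ and $\sup_{s\le1}|h(X_s)|$ is tight, we get $\mathbb E\,h(X_1)\ge c>0$ uniformly in $\epsilon$.

The drift of $h(X)$ is bounded uniformly in $\epsilon$. So $\varrho_1(Z^\epsilon,X)\to0$ in probability would force $h(Z^\epsilon(1))-h(X_1)\to0$ in probability. Both variables are bounded in $L^2$, so the difference of their means would tend to zero. This is a contradiction. ∎
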